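# Zero-Violation SquareCB with Optimal Regret for Small Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits with $K$ actions in which the expected cost of the played policy should stay below a budget $b$. Let $\Gamma$ be $K$ times the error of an online regression oracle, and let $\delta$ be the Slater margin. Pandit, Ganguly and Ghosh (2026) obtain cancellation-free regret $O(\sqrt{\Gamma T}/\delta)$ and violation $O(\sqrt{\Gamma T})$, knowing both $\delta$ and the context distribution. Our algorithm knows neither. With the cost fitted by log loss, it has regret $O(\sqrt{\Gamma bT}/\delta)$ and violation $O(\min\{\sqrt{\Gamma bT},\Gamma b/\delta\})$, apart from additive terms that depend on $T$ only through $\Gamma$. Given a fallback policy with known margin $\delta$, it has the same regret and, with high probability, never exceeds the budget. Lower bounds match the leading terms up to constants. For realizable contextual bandits with one knapsack of size $B$, the same algorithm reduces the known factor $1+\mathrm{OPT}/B$ to its square root, which is optimal.

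## 1 Introduction

A constrained contextual bandit asks a learner to choose an action for each context so that its loss is small and its expected cost respects a budget $b$. Only the outcome of the chosen action is seen. Reductions to online regression, beginning with SquareCB (Foster and Rakhlin, 2020), let the learner use any model class for which it has a good predictor.

**Rare failures.** When a supervisor selects among controllers, the cost is often the indicator of a failure, and $b$ is a small tolerated failure rate. The supervisor would like every deployed policy to meet this rate, and it has very few failures from which to learn.

**Cancellation-free guarantees.** Pandit et al. (2026) sum the positive parts of the excess loss and of the excess cost. They bound these sums by $O(\sqrt{\Gamma T}/\delta)$ and $O(\sqrt{\Gamma T})$. This still permits every played policy to be infeasible. Moreover $\delta\le b$, so the regret bound says nothing until $T$ exceeds $\Gamma/b^2$. We show that infeasible policies can be avoided, and that when $\delta$ is of order $b$, about $\Gamma/b$ rounds suffice up to logarithms.

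**Our approach.** Log-loss regression estimates small costs accurately, but only for actions that are played. Two difficulties follow.

First, data gathered with weight $\lambda$ on the cost determine the costs of competing policies to an accuracy proportional to $1/\lambda$. We therefore keep a slack proportional to $1/\lambda$, as an interior-point method does.

Second, a rarely played action may wrongly appear cheap, and switching to it can exceed the budget many times over. We raise its probability gradually, by a rule that runs separately at each context and action. The rule converts the oracle's cumulative guarantee into a cost bound for each round, without confidence sets.

**Contributions.** Let $L=\log(e/b)$.

- The violation is $O(\min\{\sqrt{\Gamma bT},\Gamma b/\delta\}+\Gamma L^2)$, and it is zero given a fallback policy (Theorem 8).
- The cancellation-free regret is $O((\sqrt{\Gamma bT}+\Gamma L^2)/\delta)$. Its leading term also adapts to the loss actually paid for slack in the instance (Theorem 9).
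- With only the square-loss oracles of Pandit et al., we keep their regret and lower their violation to $O(\min\{\sqrt{\Gamma T},\Gamma/\delta\})$, or to zero given a fallback (Corollary 10).
- With a hard budget $B\ge\Gamma L^4$, the regret is $O(\sqrt{\Gamma T(1+\mathrm{OPT}/B)})$ (Theorem 11).
- Theorem 12 gives matching lower bounds for the regret, the violation and the knapsack problem.

### 1.1 Related Work

Slivkins et al. (2024) combine regression oracles with Lagrange multipliers and bound signed sums. Sarkar and Sinha (2026) obtain signed regret $O(\sqrt{\Gamma T})$ and cancellation-free violation $O(\sqrt{\Gamma T}\log T)$ against a per-context benchmark. Guo et al. (2025) and Ben Yahmed (2026) obtain $\tilde O(\sqrt T)$ bounds from pointwise optimistic estimates, and Zhou (2026) treats linear constrained MDPs. The last four papers need no margin, but they allow violation of order $\sqrt T$. By Theorem 12, the factor $\sqrt b/\delta$ is unavoidable when the violation must be much smaller than $\sqrt{\Gamma bT}$.

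Zero violation is known for linear costs (Pacchiano et al., 2021) and for convex cost classes of small entropy (Hu et al., 2025). Both use confidence sets, and the latter enforces the budget in every context. Zuo and Stradi (2026) distinguish the fallback's margin from the Slater margin in constrained MDPs, as we do here.

For contextual bandits with knapsacks, the general bound is $\tilde O((1+\mathrm{OPT}/B)\sqrt{\Gamma T})$ (Badanidiyuru et al., 2014; Agrawal et al., 2016; Han et al., 2023). These papers allow several resources, and the first two use a policy class in place of realizability. Chzhen et al. (2023) and Guo and Liu (2025) reach budgets of order $\sqrt T$. Without contexts, the dependence on the budget is $\mathrm{OPT}\sqrt{K/B}$ (Badanidiyuru et al., 2018). We know of no earlier bound with the factor $\sqrt{\mathrm{OPT}/B}$ for general classes.

We borrow several tools:

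- the induction over epochs, from Agarwal et al. (2014) and Simchi-Levi and Xu (2022);
- log loss with a prediction-dependent learning rate, from Foster and Krishnamurthy (2021);
- replay of past predictors at the current context, from Xu and Zeevi (2020);
- barriers that keep noisy iterates feasible, from Usmanova et al. (2024);
- mixing with a fallback, from Pacchiano et al. (2021).

## 2 Problem Setup

**Protocol.** In round $t\le T$ the learner fixes a policy $p_t:\mathcal X\to\Delta([K])$ from the history $\mathcal F_{t-1}$. A context $x_t$ is drawn independently from an unknown distribution $\mathcal D$. The learner draws $a_t\sim p_t(\cdot\mid x_t)$ and sees a loss $\ell_t\in[0,1]$ and a cost $c_t\in[0,1]$. Given $(\mathcal F_{t-1},x_t,a_t)$, their means are $f_r^*(x_t,a_t)$ and $f_c^*(x_t,a_t)$.

**Policies and values.** Let $\langle\pi,f\rangle$ denote the function $x\mapsto\sum_a\pi(a\mid x)f(x,a)$, and let $\mathbb E_x$ average over $x\sim\mathcal D$. We often suppress $x$ and write $\pi_a$ and $f_a$. Put $V_r^\pi=\mathbb E_x\langle\pi,f_r^*\rangle$ and $V_c^\pi=\mathbb E_x\langle\pi,f_c^*\rangle$. For $b\in(0,1)$, the benchmark $\pi^*$ minimizes $V_r^\pi$ subject to $V_c^\pi\le b$. We assume that it exists.

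**Performance measures.** Both of our measures are cancellation-free:
$$\mathrm{Reg}^+(T)=\sum_{t=1}^T(V_r^{p_t}-V_r^{\pi^*})^+,\qquad \mathrm{Viol}(T)=\sum_{t=1}^T(V_c^{p_t}-b)^+ .$$

**Regression oracles.** Two oracles supply $\mathcal F_{t-1}$-measurable predictors $\hat f_r^t,\hat f_c^t$ with values in $[0,1]$. We measure cost errors by $\mathrm{He}(y,z)=(\sqrt y-\sqrt z)^2$. This function is symmetric and jointly convex, and adding the same positive constant to both arguments does not increase it. From $|y-z|\le2\sqrt{z\,\mathrm{He}(y,z)}+\mathrm{He}(y,z)$ we get, for $v\in(0,1]$,
$$|y-z|\le vz+2\,\mathrm{He}(y,z)/v,\qquad\text{and in particular}\qquad y\le2z+2\,\mathrm{He}(y,z).\tag{1}$$

**Assumption A (Oracles).** For a known number $\mathrm{Est}(T)$, with probability at least $1-\zeta$,
$$\sum_{t=1}^T(\hat f_r^t-f_r^*)^2(x_t,a_t)\le\mathrm{Est}(T),\qquad\sum_{t=1}^T\mathrm{He}(\hat f_c^t,f_c^*)(x_t,a_t)\le\mathrm{Est}(T).$$

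Under realizability, the second bound follows from a log-loss regret bound. For finite classes, $\mathrm{Est}(T)=O(\log(|\mathcal F|/\zeta))$, the same order as for square loss (Appendix A). Corollary 10 covers square-loss cost oracles.

**Assumption B (Slater).** Some policy $\pi^s$ satisfies $V_c^{\pi^s}\le b-\delta$ with $\delta>0$.

The learner knows neither $\pi^s$ nor $\delta$. It may optionally be given a *fallback*: a policy $\pi^0$ and a number $\delta_0>0$ with $V_c^{\pi^0}\le b-\delta_0$.

**Parameters.** Set
$$\Gamma=2K\big(\mathrm{Est}(T)+\log(e/\zeta)\big)+\log\log(eT),\qquad U=\Gamma/K,\qquad L=\log(e/b).$$
We fix $\alpha=10^{-3}$ and $\eta=10^{-14}$, and then a sufficiently large absolute constant $C_0$. The notation $O(\cdot)$ hides only absolute constants.

**Lemma 1 (Population errors).** *With probability at least $1-3\zeta$,*
$$\sum_t\mathbb E_x\langle p_t,(\hat f_r^t-f_r^*)^2\rangle\le U,\qquad\sum_t\mathbb E_x\langle p_t,\mathrm{He}(\hat f_c^t,f_c^*)\rangle\le U.$$

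The proof is in Appendix A.

## 3 The Algorithm

The algorithm runs in epochs. Its *state* consists of an anchor policy $p$, a weight $\lambda$ and an accuracy $\tau$. Phase I keeps $\tau=4$ and raises $\lambda$ until the anchor is strictly feasible. Phase II halves $\tau$ in each epoch. We write $\tau^+=\tau$ in Phase I and $\tau^+=\tau/2$ in Phase II.

An epoch prescribes *nominal* policies $\tilde p_t$. In Phase I with a fallback, the learner plays $p_t=\omega\tilde p_t+(1-\omega)\pi^0$, where $\omega=\delta_0/(\delta_0+9/\lambda)$. In all other cases $\omega=1$ and $p_t=\tilde p_t$. The bounds of Lemma 1 therefore hold for the nominal policies of an epoch, with $U'=U/\omega$ in place of $U$. Define
$$s=\frac\tau\lambda,\qquad\beta=b+\frac1\lambda,\qquad\epsilon=\frac{10^{-4}s}{\beta},\qquad n=\Big\lceil C_0KU'\Big(\frac1{\tau^2}+\frac\beta{s^2}+\frac Ls\Big)\Big\rceil.\tag{2}$$
Since $\tau\le4$, we have $s\le4\beta$. For a function $0\le\nu(x,a)\le\epsilon/K$, *perturbing $p$ by $\nu$* means using the policy $\nu+(1-\sum_a\nu_a)p$.

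### 3.1 The ramp

The ramp takes a scale $\sigma(x)\ge\beta$ and looks for the actions whose cost is at most a constant multiple of that scale.

**Definition 2 (Ramp).** Let $N_j=2^jU'$, and let $J$ be the least nonnegative integer with $2^J\ge1/(\eta s)$. Each pair $(x,a)$ passes through levels $j=0,\dots,J$ at its own pace, starting from $z_0=0$. In level $j$ its rate is
$$\nu_j=\frac\epsilon K\min\Big\{\frac{\sigma(x)}{\sigma(x)+z_j},\;2^j\beta\Big\}.$$
The level lasts $\lceil N_j/\nu_j\rceil$ rounds. Then $z_{j+1}$ is set to $\beta$ plus the average of $\hat f_c^t(x,a)$ over those rounds. After level $J$ the rate is zero.

For $n$ rounds, the nominal policy is $p$ perturbed by the current rates. The output $A(x)$ is the set of actions that have completed level $J$ with $z_{J+1}\le100\sigma(x)$.

Levels advance whether or not $x$ occurs. They depend only on past predictors, so the learner reconstructs them when it sees $x$.

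### 3.2 The score-to-distribution map

At context $x$, the *options* are the actions in $A(x)$ and one further option, which draws an action from $p(\cdot\mid x)$. Given estimates $\hat f_r,\hat f_c$ and a weight $\mu$, the score $\hat y_o$ of option $o$ is the mean of $\hat f_r+\mu\hat f_c$ under that option. We use the log-barrier form of inverse-gap weighting (Foster et al., 2020): the distribution $Q$ over options minimizes
$$\sum_oQ_o\hat y_o-\frac1{\gamma(x)}\sum_o\log Q_o,\qquad\gamma(x)=\frac K{\epsilon\lambda\sigma(x)}.\tag{3}$$
Let $q_\mu$ be the policy over actions that $Q$ induces.

### 3.3 The barrier weight

Write $\hat V_c^\pi=\mathbb E_x\langle\pi,\hat f_c\rangle$. For $\mu\in[\lambda/4,2\lambda]$, define
$$\psi(\mu)=\hat V_c^{q_\mu}-b+10\tau^+/\mu .$$
Let $\tilde\psi$ be the same function with $\mathbb E_x$ replaced by an average over $n$ fresh contexts.

> **Algorithm: Zero-Violation SquareCB.** Start in Phase I with uniform $p$, $\lambda=1$ and $\tau=4$. Update both oracles after every round. Repeat the following epoch until round $T$.
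>
> 1. Use $p$ for $n$ rounds. Let $\bar f_c$ be the average cost predictor over these rounds, and set $\sigma=\beta+\langle p,\bar f_c\rangle$.
> 2. Run the ramp for $n$ rounds, obtaining the sets $A(x)$.
> 3. For $n$ rounds, use $p$ perturbed by $(\epsilon/K)\mathbf 1\{a\in A(x)\}$. Let $\hat f_r,\hat f_c$ be the average predictors over these rounds.
> 4. Use $p$ for $n$ rounds and form $\tilde\psi$ from their contexts. Let $\mu$ be the smallest point of $[\lambda/4,2\lambda]$ with $\tilde\psi(\mu)\le0$. If such a point exists, all later epochs belong to Phase II. If none exists, let $\mu=2\lambda$.
> 5. Move to the state $(q_\mu,\lambda^+,\tau^+)$, where $\lambda^+=(\mu+\alpha\lambda)/(1+\alpha)$.

**Proposition 3 (Calibration).** *The functions $\psi$ and $\tilde\psi$ are continuous and decreasing. With probability at least $1-\zeta$, in every completed epoch and for every $\mu$,*
$$\tilde\psi(\mu)\le0\ \Rightarrow\ \psi(\mu)<\alpha s,\qquad\tilde\psi(\mu)\ge0\ \Rightarrow\ \psi(\mu)>-\alpha s .$$

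The proof is in Appendix B. Step 4 is thus a one-dimensional root search. Evaluating $p_t$ at a context takes $O(Kt)$ evaluations of stored predictors.

From now on we work on the intersection $\mathcal E$ of the events in Lemma 1 and Proposition 3. It has probability at least $1-4\zeta$.

## 4 The Guarantee for One Epoch

Let $\mathcal L_\mu(\pi)=V_r^\pi+\mu(V_c^\pi-b)$. For a state $(p,\lambda,\tau)$, put $h=f_c^*+\beta$, so that $\lambda h\ge1$. For policies $\pi$ and $q$, define
$$g(\pi)=\mathcal L_\lambda(\pi)-\mathcal L_\lambda(p)+\tau,\qquad u^q_a=\min\Big\{1,\frac\epsilon{Kq_a}\Big\},\qquad\mathcal C_q(\pi)=\lambda\,\mathbb E_x\langle\pi,u^qh\rangle .$$
The quantity $\mathcal C_q(\pi)$ measures how much $\pi$ spends on actions that $q$ seldom plays.

**Definition 4 (Valid state).** A state is *valid* if

- (V1) $\mathcal C_p(\pi)\le2000\,g(\pi)$ for every policy $\pi$;
- (V2) $\lambda(b-V_c^p)\le11\tau$;
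- (V3) $\lambda\ge1$ in Phase I, and $\lambda(b-V_c^p)\ge9\tau$ in Phase II.

A valid state has $s\le4$ by (V3), and $g\ge0$ by (V1). The inequality $g(\pi^*)\ge0$ gives
$$V_c^p\le b+5/\lambda.\tag{4}$$

**Lemma 5 (Safe exploration).** *In an epoch that starts from a valid state, every nominal policy satisfies*
$$V_c^{\tilde p_t}\le V_c^p+s,\qquad V_r^{\tilde p_t}\le V_r^p+\tau.\tag{5}$$
*Once Step 2 is complete, $\mathbb E_x\sigma\le13\beta$, and there is a function $\xi(x)\ge0$ with $\mathbb E_x\xi\le2\eta s$ such that*
$$\langle p,h\rangle\le2\sigma+2\xi,\qquad h_a\le200\sigma+2\xi\ \ (a\in A),\qquad\sigma\le h_a/48+\xi\ \ (a\notin A).\tag{6}$$

**Lemma 6 (Composite comparison).** *Suppose an epoch starts from a valid state and is completed. For every $\mu\in[\lambda/4,2\lambda]$ and every policy $\pi$, the policy $q=q_\mu$ satisfies*
$$\tfrac1{200}\,\mathcal C_q(\pi)\le\mathcal L_\mu(\pi)-\mathcal L_\mu(q)+\alpha\big(g(\pi)+g(q)\big)+\tfrac{\tau}{100},\tag{7}$$
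$$2\lambda\,|\hat V_c^q-V_c^q|\le\alpha\big(g(q)+\tau\big).\tag{8}$$

Both proofs are in Appendix C.

## 5 Master Inequality and the Two Bounds

**Lemma 7 (Master inequality).** *On $\mathcal E$ every state is valid, and for every policy $\pi$,*
$$V_r^p-V_r^\pi+\lambda(b-V_c^\pi)\le12\tau.\tag{9}$$

*Proof.* Inequality (9) follows from $g(\pi)\ge0$ and (V2), so it suffices to prove validity. The initial state has $\mathcal C_p\le3$ and $g\ge2$, and it is valid. Consider a completed epoch that starts from a valid state.

*The endpoints of the search.* For $\mu\in[\lambda/4,2\lambda]$, put $q=q_\mu$, $\kappa=\mu/\lambda$ and $X=\lambda(\hat V_c^q-V_c^p)$. Since $g(p)=\tau$, taking $\pi=p$ in (7) gives
$$\mathcal L_\mu(q)-\mathcal L_\mu(p)\le\alpha g(q)+0.011\tau.\tag{10}$$
The left side equals $g(q)-\tau+(\kappa-1)\lambda(V_c^q-V_c^p)$. Using (8) and $|\kappa-1|\le1$, we obtain
$$0\le0.99\,g(q)\le1.1\tau+(1-\kappa)X.\tag{11}$$
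By the definition of $\psi$,
$$\lambda\psi(\mu)=X-\lambda(b-V_c^p)+10\tau^+/\kappa.\tag{12}$$

At $\kappa=1/4$, (11) gives $X\ge-1.5\tau$. Then (V2) gives $\lambda\psi(\lambda/4)\ge7.5\tau$, so $\tilde\psi(\lambda/4)>0$ by Proposition 3.

At $\kappa=2$, (11) gives $X\le1.1\tau$. In Phase II, (V3) then gives $\lambda\psi(2\lambda)\le-5.4\tau$, so $\tilde\psi(2\lambda)<0$.

Now let $\mu$ be the selected weight. There are two cases.

- It is a root of $\tilde\psi$. Then $|\psi(\mu)|<\alpha s$, and the next epoch belongs to Phase II.
- The algorithm remains in Phase I. Then $\mu=2\lambda$ and $\psi(\mu)>-\alpha s$.

*The selected policy has $g(q)\le13\tau$.* In Phase II, (12), (V2) and (V3) give $|X|\le11.1\tau$, and the claim follows from (11). In Phase I we have $\tau=4$. Since losses lie in $[0,1]$ and $\mu\ge\lambda/4$, (10) gives $\lambda(V_c^q-V_c^p)\le4(1.044+\alpha g(q))$. Hence $g(q)\le9.2+4\alpha g(q)$, which suffices.

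*Condition (V1).* Substitute $g(\pi)=\mathcal L_\lambda(\pi)-\mathcal L_\lambda(q)+g(q)$ into (7), and use $\mathcal L_\mu+\alpha\mathcal L_\lambda=(1+\alpha)\mathcal L_{\lambda^+}$. This gives
$$\tfrac1{200}\,\mathcal C_q(\pi)\le(1+\alpha)\big(\mathcal L_{\lambda^+}(\pi)-\mathcal L_{\lambda^+}(q)\big)+0.036\tau .$$
We have $\lambda^+\in[\lambda/4,2\lambda]$. Passing to the new state therefore multiplies $\lambda h=1+\lambda(b+f_c^*)$ by at most $2$, and $\epsilon=10^{-4}\tau/(1+\lambda b)$ by at most $4$. So it multiplies $\mathcal C_q$ by at most $8$. Since $0.036\tau\le\tau^+$ and $1600(1+\alpha)\le2000$, (V1) holds.

*Conditions (V2) and (V3).* We have
$$\mu(b-V_c^q)=10\tau^+-\mu\psi(\mu)+\mu(\hat V_c^q-V_c^q).$$
By (8), the last term is at most $14\alpha\tau$ in absolute value. Also $\mu\alpha s\le2\alpha\tau$ and $\lambda^+/\mu\in[1-\alpha,1+3\alpha]$. Thus $\lambda^+(b-V_c^q)$ is at most $11\tau^+$ in both cases, and at least $9\tau^+$ at a root. If the algorithm remains in Phase I, then $\lambda^+\ge1.99\lambda\ge1$. ∎

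**Theorem 8 (Violation).** *Under Assumptions A and B, with probability at least $1-4\zeta$,*
$$\mathrm{Viol}(T)=O\Big(\min\Big\{\sqrt{\Gamma bT},\ \frac{\Gamma b}\delta\Big\}+\Gamma L^2\Big).$$
*If a fallback is given, then $\mathrm{Viol}(T)=0$ on the same event.*

*Proof.* In Phase II, (V3) and (5) give $V_c^{p_t}\le b-8s$. In Phase I, (4) and (5) give $V_c^{\tilde p_t}\le b+9/\lambda$. With a fallback, the choice of $\omega$ then gives $V_c^{p_t}\le b$.

In Phase I, $\lambda$ starts at $1$ and grows by a factor of at least $1.99$ per epoch. By (9) with $\pi=\pi^s$, it never exceeds $49/\delta$. By (2), an epoch has length
$$O\big(\Gamma(\lambda L+\lambda^2b)/\omega\big).\tag{13}$$
Suppose there is no fallback, so that $\omega=1$. There are $O(L)$ epochs with $\lambda\le L/b$, and each adds $O(\Gamma L)$ to the violation. Every other epoch of Phase I adds $O(\min\{T/\lambda,\Gamma b\lambda\})$. Summing over the geometric sequence of weights proves the bound. ∎

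**Theorem 9 (Regret).** *Let $\underline\delta=\min\{\delta,\delta_0\}$ if a fallback is given, and $\underline\delta=\delta$ otherwise. On the same event, for every pair $(\pi^s,\delta)$ as in Assumption B and every $\Lambda$ with $(V_r^{\pi^s}-V_r^{\pi^*})/\delta\le\Lambda\le1/\delta$,*
$$\mathrm{Reg}^+(T)=O\Big(\sqrt{\Gamma T(1+\Lambda+\Lambda^2b)}+\frac\Gamma{\underline\delta}\Big(\frac b\delta+L^2\Big)+\frac\Gamma{(1+\Lambda)\delta^2}\Big).$$
*In particular, when $\underline\delta=\delta$,*
$$\mathrm{Reg}^+(T)=O\Big(\frac{\sqrt{\Gamma bT}+\Gamma L^2}\delta\Big).$$

*Proof.* In Phase I, $\lambda\le49/\delta$ implies $1/\omega\le58/(\underline\delta\lambda)$. Sum (13), again splitting at $\lambda=L/b$. The length of Phase I is
$$O\big(\Gamma(b/\delta+L^2)/\underline\delta\big).\tag{14}$$

In Phase II, (9) with $\pi=\pi^*$ and (5) bound the regret of each round by $13\tau$. The anchor is feasible, so $V_r^p\ge V_r^{\pi^*}$. Hence (9) with $\pi=\pi^s$ gives $\lambda\le\Lambda+12\tau/\delta$. Put $\Sigma=1+\Lambda+\Lambda^2b$. Since $\beta/s^2=(\lambda+\lambda^2b)/\tau^2$, we get
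$$n=O\Big(\Gamma\Big[\frac\Sigma{\tau^2}+\frac1{\delta\tau}+\frac{\Lambda L}\tau+\frac b{\delta^2}+\frac L\delta\Big]\Big).\tag{15}$$
We bound the second and third terms by
$$\frac1{\delta\tau}\le\frac{1+\Lambda}{\tau^2}+\frac1{(1+\Lambda)\delta^2},\qquad\frac{\Lambda L}\tau\le\frac\Lambda{\tau^2}+\frac{L^2}\delta .$$
An epoch therefore has regret
$$O\Big(\min\Big\{\tau T,\frac{\Gamma\Sigma}\tau\Big\}+\tau\Gamma\Big[\frac b{\delta^2}+\frac{L^2}\delta+\frac1{(1+\Lambda)\delta^2}\Big]\Big).$$
Summing over $\tau=4,2,1,\dots$ and adding (14) proves the first claim.

For the second claim take $\Lambda=1/\delta$. Then $\Sigma\le3b/\delta^2$, because $\delta\le b$. The term $\Gamma b/\delta^2$ is absorbed, since $\mathrm{Reg}^+(T)\le T$ and $\min\{T,\Gamma b/\delta^2\}\le\sqrt{\Gamma bT}/\delta$. ∎

**Corollary 10 (Square-loss oracles).** *Suppose Assumption A holds with squared error in place of $\mathrm{He}$. Under Assumption B, one can achieve, with probability at least $1-4\zeta$,*
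$$\mathrm{Reg}^+(T)=O(\sqrt{\Gamma T}/\delta),\qquad\mathrm{Viol}(T)=O(\min\{\sqrt{\Gamma T},\Gamma/\delta\}).$$
*Given a fallback with margin $\delta$, the same regret is achieved with zero violation.*

*Proof.* Apply the map $y\mapsto(1+y)/2$ to the costs, their predictions and the budget. Margins and violations are halved, and the new budget has $L=O(1)$. Assumption A holds because $\mathrm{He}(\frac{1+y}2,\frac{1+z}2)\le(y-z)^2$. Apply Theorems 8 and 9. The additive terms are absorbed when $T\ge\Gamma$, and the bounds are trivial when $T<\Gamma$. ∎

If $\mathcal D$ is known, as in Pandit et al. (2026), Step 4 can use $\psi$ itself. The term $\log\log(eT)$ in $\Gamma$ is then unnecessary, and $\Gamma$ has the same order as their $K\,\mathrm{Reg}_{\mathsf{Sq}}(T)$.

## 6 Knapsack Constraints

Suppose now that the total realized cost may never exceed $B=bT$. The reward is $1-\ell_t$, and a known null action has zero reward and zero cost. Let $\mathrm{OPT}=T(1-V_r^{\pi^*})$. The regret is $\mathrm{OPT}$ minus the expected total reward.

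We run the algorithm with $\zeta=1/T$, using the null action as fallback with $\delta_0=b$. Once less than one unit of budget remains, we play only the null action. The value of $\mathrm{OPT}$ is not needed.

**Theorem 11 (Knapsack regret).** *Under Assumption A, the regret is*
$$O\Big(\sqrt{\Gamma T\,(1+\mathrm{OPT}/B)}+\Gamma L^2\,\mathrm{OPT}/B\Big).$$
*The first term dominates when $B\ge\Gamma L^4$.*

*Proof.* Take $\pi^s$ to be the null action, $\delta=b$ and $\Lambda=\mathrm{OPT}/B\le1/b$. Then $\Sigma\le2(1+\Lambda)$, and no round has regret above $\Lambda b$. First consider the run without stopping, on $\mathcal E$. Put $\tau_*=\min\{(1+\Lambda)b,1/L\}$.

When $\tau\le\tau_*$, every term in the brackets of (15) is at most $\Sigma/\tau^2$. These epochs have total regret $O(\sqrt{\Gamma T\Sigma})$.

Phase II has $O(L)$ earlier epochs. By (14) and (15), these and Phase I together last
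$$O\Big(\frac{\Gamma\Sigma}{\tau_*^2}+\frac{\Gamma L^2}b\Big)=O\Big(\frac\Gamma{(1+\Lambda)b^2}+\frac{\Gamma L^2}b\Big)$$
rounds. Multiply by $\Lambda b$, and apply $\min\{T,y\}\le\sqrt{Ty}$ to the first term. Their regret is $O(\sqrt{\Gamma T\Lambda}+\Gamma L^2\Lambda)$.

It remains to account for stopping. On $\mathcal E$, every $c_t$ has conditional mean and variance at most $b$ given $\mathcal F_{t-1}$. By Freedman's inequality, outside a further event of probability $\zeta$, we have $\sum_{t'\le t}c_{t'}\le bt+O(\sqrt{B\Gamma}+\Gamma)$ for all $t\le T$. Stopping therefore removes $O((\sqrt{B\Gamma}+\Gamma)/b)$ rounds. These cost $O(\Lambda\sqrt{B\Gamma}+\Lambda\Gamma)$, which is within the bound because $\Lambda B\le T$. The failure events add at most $5\zeta T=5$. The last claim of the theorem also follows from $\Lambda B\le T$. ∎

When $\mathrm{OPT}=\Theta(T)$ and $B\ge\Gamma L^4$, the regret is an $O(\sqrt{\Gamma/B})$ fraction of $\mathrm{OPT}$. For a fixed finite class, a polylogarithmic budget thus suffices for learning, whereas the bound $(1+\mathrm{OPT}/B)\sqrt{\Gamma T}$ needs $B\gg\sqrt T$.

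## 7 Lower Bounds

**Theorem 12 (Optimality).** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$, let $M$ be an integer with $\log M\ge4\log T+80$, and put $G=K\log M$. In each case below there are a known finite context distribution, a known loss function and a cost class of size at most $M+1$, such that every learner has the stated performance on some realizable instance.*

*(a) Let $0<\delta\le b\le1/4$ and $0<\Lambda\le1/\delta$. A fallback with margin $\delta$ and excess loss $\Lambda\delta$ is given. With probability at least $9/10$,*
$$\mathrm{Reg}^+(T)+\Lambda\,\mathrm{Viol}(T)\ge c\,\Lambda\min\{\delta T,\sqrt{GbT}\}.$$

*(b) Let $0<4\delta\le b\le1/4$ and $bT\ge G$. Assumption B holds, but no fallback is given. With probability at least $9/10$,*
$$\mathrm{Viol}(T)\ge c\min\{\sqrt{GbT},\ Gb/\delta\}.$$

*(c) In the knapsack problem, let $8\le\Lambda\le T/(2B)$. The instance has $\Lambda\le\mathrm{OPT}/B\le2\Lambda$, and the regret is at least*
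$$c\min\{\mathrm{OPT},\ \sqrt{GT\,\mathrm{OPT}/B}\}.$$

The proof is in Appendix D. For these classes and $\zeta\ge1/T$, we may take $\Gamma=\Theta(G)$. Part (a) with $\Lambda=1/\delta$ shows that a learner without violation has regret $\Omega(\min\{T,\sqrt{\Gamma bT}/\delta\})$. Thus, in the stated ranges, Theorems 8 and 11 and the second bound of Theorem 9 are optimal apart from their terms containing $L^2$.

## 8 Conclusion

Given a fallback, a general regression oracle is enough to keep every played policy within an average budget. The optimal regret for doing so has leading term $\sqrt{\Gamma bT}/\delta$, and the same algorithm attains the optimal factor $\sqrt{\mathrm{OPT}/B}$ for a knapsack.

Our results concern one constraint and independent contexts; they do not improve the per-context theorem of Pandit et al. The constants in the proofs are very large, and we report no experiments. Several constraints, practical constants and the necessity of the $L^2$ terms remain open.

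## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** This is the standard argument, also used by Pandit et al. For adapted $Y_t\in[0,1]$, convexity gives $\mathbb E[e^{-Y_t}\mid\mathcal F_{t-1}]\le\exp(-\frac12\mathbb E[Y_t\mid\mathcal F_{t-1}])$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\zeta$,
$$\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]\le2\sum_tY_t+2\log(1/\zeta).$$
Use this for each of the two error sequences in Assumption A. ∎

**Log-loss oracles.** The log loss of a prediction $y$ is $-c_t\log y-(1-c_t)\log(1-y)$. Let $y=\hat f_c^t(x_t,a_t)$ and $z=f_c^*(x_t,a_t)$, and let $W_t$ be the log loss of $y$ minus that of $z$. The weighted AM–GM inequality gives
$$\mathbb E[e^{-W_t/2}\mid\mathcal F_{t-1},x_t,a_t]\le\sqrt{yz}+\sqrt{(1-y)(1-z)}\le e^{-\mathrm{He}(y,z)/2}.$$
So, with probability at least $1-\zeta$, the summed $\mathrm{He}$ error is at most $\sum_tW_t+2\log(1/\zeta)$. Under realizability, $\sum_tW_t$ is at most the oracle's log-loss regret. Log loss is $1$-exp-concave, so exponential weights has regret at most $\log|\mathcal F|$ on a finite class. Since $(y-z)^2\le4\,\mathrm{He}(y,z)$ on $[0,1]$, such an oracle also serves for the loss.

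## Appendix B. Proof for Section 3

**Proof of Proposition 3.** The minimizer of (3) is unique and continuous in $\mu$. Adding the optimality inequalities for two weights shows that $\langle q_\mu,\hat f_c\rangle$ is nonincreasing in $\mu$ at every context. Hence $\psi$ and $\tilde\psi$ are continuous and decreasing.

Condition on the history at the end of Step 3. Let $\mu_1$ be the largest point with $\psi\ge\alpha s$, and let $\mu_2$ be the smallest point with $\psi\le-\alpha s$. A point that does not exist is ignored. By monotonicity, it suffices that $\tilde\psi(\mu_1)>0$ and $\tilde\psi(\mu_2)<0$.

Each condition compares an average of $n$ independent $[0,1]$-valued variables with a threshold $y\le b$ whose distance from their mean is at least $\alpha s$. A negative threshold cannot cause a failure. Otherwise we use Chernoff's bound and the inequality $\mathrm{kl}(y,z)\ge(y-z)^2/(2\max\{y,z\})$. Each condition fails with probability at most
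$$\exp\Big(-\frac{n\alpha^2s^2}{2(b+\alpha s)}\Big)\le e^{-C_0\alpha^2\Gamma/2}\le\frac{\zeta}{8\log(eT)},$$
where we used $b+\alpha s\le\beta$.

In Phase I, $n\ge\lambda$ and $\lambda$ grows by a factor of at least $1.99$ per epoch. In Phase II, $n\ge\tau^{-2}$ and $\tau$ is halved. So at most $4\log(eT)$ epochs are completed, and a union bound finishes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 5

*The scale.* Let $\xi_1=\mathrm{He}(\sigma,\langle p,h\rangle)$. Convexity and Lemma 1 give $\mathbb E_x\xi_1\le U'/n\le\eta s$. By (4), $\mathbb E_x\langle p,h\rangle\le6\beta$. Now (1) gives $\mathbb E_x\sigma\le13\beta$ and $\langle p,h\rangle\le2\sigma+2\xi_1$.

*Errors in the ramp.* For a pair $(x,a)$, let $e_j$ be the sum of $\tilde p_t(a\mid x)\,\mathrm{He}(\hat f_c^t,f_c^*)(x,a)$ over the rounds it spends in level $j$. Put $e(x,a)=\sum_je_j$. Lemma 1 gives $\mathbb E_x\sum_ae(x,a)\le U'$.

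A completed level has at least $N_j/\nu_j$ rounds, in each of which $\tilde p_t(a\mid x)\ge\nu_j$. By convexity,
$$\mathrm{He}(z_{j+1},h_a)\le e_j/N_j.\tag{16}$$
Put $\xi=\xi_1+\sum_ae(\cdot,a)/N_J$. Then $\mathbb E_x\xi\le2\eta s$. The first inequality of (6) was shown above, and the second follows from (1) and (16) with $j=J$.

*Cheap actions are admitted.* For the third inequality of (6), it suffices to show that $a\in A(x)$ whenever $h_a\le48\sigma$ and $e(x,a)\le N_J\sigma$.

By (1) and (16), $N_jz_j\le2N_jh_a+4e_{j-1}$ for $j\ge1$. The prescribed lengths of all levels that the pair starts therefore sum to at most
$$\frac{2K}\epsilon\sum_j\Big(N_j+\frac{N_jz_j}\sigma+\frac{U'}\beta\Big)\le\frac{2K}\epsilon\Big(198N_J+\frac{(J+1)U'}\beta\Big).$$
Since $s\le4$, we have $N_J\le2U'/(\eta s)$. The right side is thus
$$O\Big(KU'\Big[\frac\beta{s^2}+\frac{\log(2+1/s)}s\Big]\Big).$$
Moreover, $\log(2+1/s)\le L+\log(1+b/s)\le L+b/s$. For large $C_0$ the sum of the lengths is less than $n$, so the pair completes level $J$. Finally, (1) and (16) give $z_{J+1}\le2h_a+2\sigma\le98\sigma$. Hence $a\in A(x)$.

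*The cost of each round.* Perturbing $p$ by $\nu$ raises the cost by at most $\mathbb E_x\sum_a\nu_ah_a$. Since $\lambda h\ge1$, it raises the loss by at most $\lambda$ times this amount. To prove (5), it suffices to bound the amount by $s=10^4\epsilon\beta$.

In level $0$, $\nu_0h_a\le(\epsilon/K)\min\{1,\beta\}(1+\beta)\le2\epsilon\sigma/K$. In level $j\ge1$, (1), (16) and the two terms in the definition of $\nu_j$ give
$$\nu_jh_a\le2\nu_jz_j+\frac{2\nu_je_{j-1}}{N_{j-1}}\le\frac{2\epsilon\sigma}K+\frac{4\epsilon\beta\,e(x,a)}{KU'} .$$
In every round of the ramp, the amount is therefore at most $26\epsilon\beta+4\epsilon\beta\le s$.

In Step 3, (6) bounds it by $\epsilon(2600\beta+4\eta s)\le s$. Steps 1 and 4 use $p$ itself. These bounds use only oracle errors from past rounds, so they also hold in an unfinished epoch. ∎

### C.2 Proof of Lemma 6

*Estimation errors.* Let $p'$ be the nominal policy of Step 3. Then $p'\ge p/2$, and $p'_a\ge\epsilon/(2Ku^p_a)$ for $a\in A$. Define
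$$w=|\hat f_r-f_r^*|+2\lambda|\hat f_c-f_c^*|,\qquad d=4\,\mathrm{He}(\hat f_c,f_c^*)+\frac{(\hat f_r-f_r^*)^2}{\lambda^2\beta},\qquad\xi'=\frac K\epsilon\langle p',d\rangle .$$
Convexity, Lemma 1 and (2) give
$$\mathbb E_x\xi'\le\frac{10^4KU's}n\Big(\frac{4\beta}{s^2}+\frac1{\tau^2}\Big)\le\eta s .$$

Apply (1) to the costs shifted by $\beta$, and apply $|y|\le v\lambda\beta+y^2/(v\lambda\beta)$ to the loss error. For every $v\in(0,1]$ we get
$$w\le3v\lambda h+\lambda d/v .$$
For $a\in A$ choose $v=\sqrt\eta\,u^p_a$. For the average under $p$ choose $v=\sqrt\eta\,\epsilon$. These choices give
$$w_a\le3\sqrt\eta\,\lambda u_a^ph_a+\frac{2\lambda\xi'}{\sqrt\eta}\quad(a\in A),\qquad\langle p,w\rangle\le3\sqrt\eta\,\epsilon\lambda\langle p,h\rangle+\frac{2\lambda\xi'}{\sqrt\eta}.$$
Using $\mathbb E_x\langle p,h\rangle\le6\beta$ and (V1), we find that every policy $\pi$ satisfies
$$\mathbb E_x\Big[\sum_{a\in A}\pi_aw_a+\langle p,w\rangle\Big]\le3\sqrt\eta\,\mathcal C_p(\pi)+5\sqrt\eta\,\tau\le\alpha\big(g(\pi)+\tau\big).\tag{17}$$

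Let $\pi'$ be the distribution over options that keeps the mass of $\pi$ on $A$ and gives the remaining mass to the anchor option. We also write $\pi'$ for the policy it induces. By (17), the estimates determine $\mathcal L_\mu(\pi')$ to within $\alpha(g(\pi)+\tau)$.

Since $Q_a\le q_a$ for $a\in A$, (17) applied to $q$ gives $\mathbb E_x\langle q,w\rangle\le\alpha(g(q)+\tau)$. This proves (8), and it bounds the estimation error of $\mathcal L_\mu(q)$ by the same amount.

*Admitted actions.* At the minimizer of (3), the quantity $\hat y_o-1/(\gamma Q_o)$ does not depend on $o$. Multiply it by $\pi'_o-Q_o$ and sum over the options, of which there are at most $2K$. This gives
$$\frac1\gamma\sum_o\frac{\pi'_o}{Q_o}\le\sum_o(\pi'_o-Q_o)\hat y_o+2\epsilon\lambda\sigma .$$
The left side is at least $\lambda\sigma\sum_{a\in A}\pi_au_a^q$. By (6), $\sigma\ge h_a/200-\xi/100$ for $a\in A$. Average over contexts, and use the two error bounds together with $\mathbb E_x\sigma\le13\beta$:
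$$\frac\lambda{200}\,\mathbb E_x\sum_{a\in A}\pi_au_a^qh_a\le\mathcal L_\mu(\pi')-\mathcal L_\mu(q)+\alpha\big(g(\pi)+g(q)+2\tau\big)+(0.0026+\eta)\tau.\tag{18}$$

*Rejected actions.* Let $y=f_r^*+\mu h$. For $a\notin A$, we use $1\le\lambda\langle p,h\rangle$, the range of $\mu$, and (6):
$$y_a-\langle p,y\rangle\ge\lambda\big(h_a/4-3\langle p,h\rangle\big)\ge\lambda\big(h_a/4-6\sigma-6\xi\big)\ge\lambda\big(h_a/8-12\xi\big).$$
Hence
$$\frac\lambda8\,\mathbb E_x\sum_{a\notin A}\pi_ah_a\le\mathcal L_\mu(\pi)-\mathcal L_\mu(\pi')+24\eta\tau .$$
Adding this to (18) and using $u^q\le1$ proves (7). ∎

## Appendix D. Proofs for Section 7

### D.1 A perturbation that is hard to detect

Two actions are *ordinary*, and the other $k=K-2$ are *probes*. Fix $\theta\in(0,1]$. A context consists of $M$ independent vectors $\phi_1(x,\cdot),\dots,\phi_M(x,\cdot)$. Each vector is zero with probability $1-\theta$. Otherwise it has one nonzero entry, a uniform sign at a uniformly chosen probe.

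Fix $0<\Delta\le m\le1/2$. In environment $0$, a probe has Bernoulli cost with mean $m$. In environment $i\in[M]$, its mean is $m-\Delta\phi_i(x,a)$. Everything else is the same in all environments. Write $P_i$ for the law of the interaction in environment $i$, and put
$$\chi=\frac{\Delta^2}{m(1-m)}\le1,\qquad G_0=\frac G{250}.$$
Let $S_t$ be the sum, over $t'\le t$, of the probability that $p_{t'}$ selects a probe at a random context.

**Lemma 13.** *Suppose $N>0$ and $\chi\theta N\le G_0$.*

*(i) Some $i\in[M]$ satisfies $P_i(S_T<N)\ge P_0(S_T<N)-1/10$.*

*(ii) If $\theta=1$ and $N\le T$ is an integer, then for some $i\in[M]$ the policy $\bar p=\frac1N\sum_{t\le N}p_t$ satisfies $\mathbb E_x\langle\bar p,\phi_i\rangle<1/8$ with $P_i$-probability at least $9/10$.*

*Proof.* We use a sequential form of the truncated second-moment method (Ingster and Suslina, 2003).

*Truncation.* Let $t^*$ be the first round with $S_t\ge N$, or $T$ if there is none. Put $Z_i^0=1$, and let $I_i^t$ be the indicator that $t<t^*$ and $Z_i^{t-1}\le\sqrt M$. It is determined before $x_t$ is drawn. Define
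$$Z_i^t=Z_i^{t-1}\Big(1-I_i^t\,\Delta\,\phi_i(x_t,a_t)\frac{c_t-m}{m(1-m)}\Big).$$
This is a $P_0$-martingale with values in $[0,2\sqrt M]$. The law $P_i'$ with density $Z_i^T$ follows environment $i$ while $I_i^t=1$, and environment $0$ afterwards.

Let $B_i=\{Z_i^T>\sqrt M\}$. The runs under $P_i$ and $P_i'$ can be coupled to agree up to the choice of $p_{t^*}$, unless $B_i$ occurs. So every event $E$ determined by $p_1,\dots,p_{t^*}$ satisfies
$$|P_i(E)-P_i'(E)|\le P_i'(B_i).\tag{19}$$

*The average truncated law is close to $P_0$.* Put $y_i^t=I_i^tZ_i^{t-1}/M$. Since $\mathbb E_0Z_i^{t-1}=1$, we have $\mathbb E_0\sum_i(y_i^t)^2\le M^{-1/2}$.

The vectors $\phi_i(x_t,\cdot)$ are centered, mutually independent and independent of the past. The $t$-th increment of $\bar Z^t=\frac1M\sum_iZ_i^t$ therefore has second moment at most
$$\chi\,\mathbb E_0\sum_a\Big(\sum_iy_i^t\phi_i(x_t,a)\Big)^2\le M^{-1/2}.$$
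Hence $\mathbb E_0|\bar Z^T-1|\le(T/\sqrt M)^{1/2}\le1/20$.

*Truncation is rare.* The chain rule and the bound of relative entropy by $\chi^2$-divergence give
$$\frac1M\sum_i\mathrm{KL}(P_i'\|P_0)\le\chi\sum_t\mathbb E_0\sum_iy_i^t\phi_i(x_t,a_t)^2 .$$
For a probe $a$, write $\sum_iy_i^t\phi_i(x_t,a)^2=(\theta/k)\sum_iy_i^t+D_a^t$. Independence gives $\mathbb E_0\sum_a(D_a^t)^2\le M^{-1/2}$, so $\mathbb E_0\max_a|D_a^t|\le M^{-1/4}$. Also,
$$\sum_t\mathbb E_0\Big[(S_t-S_{t-1})\sum_iy_i^t\Big]=\frac1M\sum_i\mathbb E_{P_i'}\sum_tI_i^t(S_t-S_{t-1})\le N .$$
Since $k\ge K/3$, the average relative entropy is at most
$$\chi\theta N/k+TM^{-1/4}\le0.012\log M+e^{-20}.$$
Markov's inequality gives $P_0(B_i)\le M^{-1/2}$. By data processing, $\mathrm{KL}(P_i'\|P_0)\ge\frac12P_i'(B_i)\log M-\log2$. Therefore
$$\frac1M\sum_iP_i'(B_i)\le0.024+\frac2{\log M}\le\frac1{20}.$$

*The two claims.* Part (i) follows by averaging (19) and using $\mathbb E_0|\bar Z^T-1|\le1/20$.

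For (ii), note that $t^*\ge N$. When $\theta=1$, the functions $\phi_i$ are orthonormal for the inner product $\mathbb E_x\sum_a$, and $\bar p$ has norm at most $1$. By Bessel's inequality, at most $64$ of the events $E_i=\{\mathbb E_x\langle\bar p,\phi_i\rangle\ge1/8\}$ hold at once. Thus $\frac1M\sum_iP_i'(E_i)\le128/\sqrt M$. By (19), $\frac1M\sum_iP_i(E_i)\le1/10$. ∎

### D.2 Proof of Theorem 12

**(a)** Take $\theta=1$, $N=T$, $\Delta=\min\{\delta,\sqrt{G_0b/(2T)}\}$ and $m=b+\Delta/2$. Then $\chi\le2\Delta^2/b$, so Lemma 13 applies.

The probes have loss $0$. The first ordinary action has loss $0$ and cost $m$. The second is the fallback, with loss $\Lambda\delta$ and cost $b-\delta$. In environment $i$, consider the policy that plays the probe with $\phi_i=1$ when there is one, and the first ordinary action otherwise. It has cost $b$ and loss $0$, so $V_r^{\pi^*}=0$.

Let $v$ be the probability that $\bar p$ plays the fallback. Then $\mathrm{Reg}^+(T)=\Lambda\delta vT$. On the event of Lemma 13(ii),
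$$\frac{\mathrm{Viol}(T)}T\ge V_c^{\bar p}-b\ge\frac\Delta2-\frac\Delta8-v\Big(\delta+\frac\Delta2\Big)\ge\frac{3\Delta}8-\frac{3\delta v}2 .$$
Hence $\mathrm{Reg}^+(T)+\Lambda\,\mathrm{Viol}(T)\ge\Lambda\Delta T/4$.

**(b)** Take $\theta=1$, $\Delta=\max\{4\delta,\sqrt{G_0b/(2T)}\}\le b$ and $m=b+\Delta/4$. All losses are zero, and both ordinary actions have cost $m$. The policy described in (a) has cost $b-\Delta/4\le b-\delta$, so Assumption B holds in every environment $i\in[M]$.

Let $N=\lfloor G_0b/(2\Delta^2)\rfloor$. Then $1\le N\le T$ and $N\ge G_0b/(4\Delta^2)$. On the event of Lemma 13(ii),
$$\mathrm{Viol}(T)\ge N\Big(\frac\Delta4-\frac\Delta8\Big)\ge\frac{G_0b}{32\Delta},$$
which is the claimed bound.

**(c)** As in the lower bound of Badanidiyuru et al. (2014), the search for a rare good action consumes the budget. Put
$$R=\min\Big\{\frac{\Lambda B}4,\sqrt{\frac{G_0\Lambda T}{128}}\Big\},\qquad\theta=\frac{8R}T\le1,\qquad N=\frac{16R}\Lambda\le2R,\qquad m=\Delta=\frac12 .$$
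Then $\chi=1$ and $\theta N\le G_0$.

One ordinary action is null. The other has cost $2b$ and reward $2\Lambda b\le1$. Probes have reward $1$. Call a probe *free* in environment $i$ if $\phi_i=1$ there, so that its cost is zero. A free probe is available with probability $\theta/2$ in environment $i\ge1$, and never in environment $0$.

Consider the mean of reward minus $\Lambda$ times cost. It is $0$ for ordinary actions, $1$ for free probes, and at most $1-\Lambda/2\le-\Lambda/4$ for other probes. An optimal policy therefore plays all free probes and spends its budget on the second ordinary action. This gives $\mathrm{OPT}=\Lambda B$ in environment $0$, and $\mathrm{OPT}=\Lambda B+4R\le2\Lambda B$ in the others.

The learner spends at most $B$. Its regret in environment $0$ is thus at least $(\Lambda/4)\,\mathbb E_0S_T$. If this is at least $R$, we are done. Otherwise Markov's inequality gives $P_0(S_T<N)\ge3/4$, and Lemma 13(i) gives an index $i$ with $P_i(S_T<N)\ge0.65$.

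In that environment, the expected number of free probes played is at most $\mathbb E_i\min\{S_T,4R\}$. The regret is therefore at least
$$\mathbb E_i(4R-S_T)^+\ge0.65\cdot2R>R .$$
Since $\Lambda B\le\mathrm{OPT}\le2\Lambda B$, this proves (c). ∎
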